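# Far-Sighted Attention-Seeking Neurons Can Train a Wide Depth-L Network at the L-th Root of the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Soltani Moakhar et al. (2023) showed that greedy neurons, each seeking large outgoing weights, behave much like error-backpropagation. We show that foresight can make this local objective far more effective. Our neurons maximize the discounted squared norm of their outgoing weights, minus a quadratic cost for their own updates. We study full-batch training with the squared loss and smooth activations, in the neural tangent regime, as the width $n$ grows. We construct an asymptotic Nash equilibrium: the gains from unilateral deviations, summed over all hidden neurons, are $\tilde O(1/n)$. Consider a tanh or linear network with $L$ layers and $m$ linearly independent unit inputs whose Gram matrix has condition number $\kappa$. If the neurons are patient enough, the equilibrium reduces the error by a factor $\varepsilon$ in $O(\kappa^{1/L}\log(Lm/\varepsilon))$ iterations. The exponent is exact for linear networks, where gradient descent needs order $\kappa$ iterations. As the depth grows, the error dynamics approach those of a damped Gauss–Newton method. Among stable rules that backpropagate a linear function of the error, the equilibrium is unique for $L\le3$, and at every depth it is the only one that does not oscillate.

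## 1. Introduction

A neural network can be viewed as a society of neurons, each pursuing an objective of its own. A central question for this view is whether objectives that involve only a neuron's own connections can train a deep network well. Backpropagation usually serves as the standard to be approached, and depth is usually the obstacle.

Soltani Moakhar et al. (2023) proposed a particularly simple objective. A neuron controls its incoming weights and wants *attention*, measured by the norm of its outgoing weights. They derived an asymptotic equilibrium, BackMAN, which is backpropagation with one rescaling per neuron. Their derivation assumes that neurons are greedy and that a neuron cannot influence the signals of the next layer. It gives no guarantee on the loss.

Greed is a strong restriction, because a weight change persists and keeps earning attention. A far-sighted neuron must forecast what the next layer will want, and that layer is forecasting the one after it. One might expect this chain of speculation to harm training.

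We find that it can do the opposite. **Each layer responds to the discounted future of the signal used by the layer above it.** A component of the error that is expected to persist is therefore amplified once per layer, while a component that is about to vanish is not. In equilibrium the forecasts are correct, and the decay rates of the different components move toward each other. We call the resulting rule ForeMAN (**Fore**sighted **M**ulti-**A**gent **N**etwork).

Our results concern wide, smooth networks in the neural tangent regime, trained on the squared loss by neurons that pay a quadratic update cost. There are three contributions. First, we determine which stable linear backpropagation rules are asymptotic equilibria, with neither the greediness nor the independence assumption (Theorem 3). Second, we show that patient neurons using ForeMAN converge at the $L$-th root of the smallest eigenvalue of the first layer's kernel (Theorem 2). For tanh and linear networks on linearly independent unit inputs, the dependence on the condition number becomes $\kappa^{1/L}$ (Theorem 5). With two hidden layers this is already below the $\sqrt\kappa$ of accelerated gradient methods. Third, we show that uniqueness within this class holds for $L\le3$ and can fail at every larger depth (Theorem 4).

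These bounds count iterations, not arithmetic. Correct forecasts require solving an $m\times m$ matrix equation, so lower bounds for first-order methods (Nesterov, 2004) do not apply.

## 2. Related Work

**Outgoing weights as an objective**: Lewis and Harris (2014) use outgoing weights to estimate a neuron's worth, and Balduzzi (2014) uses them to estimate its usefulness. The closest work is Soltani Moakhar et al. (2023). We take from it the objective, the simultaneous moves, and the asymptotic notion of equilibrium. Its limit is a vanishing step size. Ours is a growing width at a fixed step size.

**Incentives for components of a learner**: Balduzzi et al. (2015) decompose backpropagation into agents with local losses. Chang et al. (2020) align agents with a global objective through auctions, and Grassi (2025) does so through gradients used as prices. These works recover a given algorithm or optimum. We ask how fast the equilibrium learns.

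**Training as optimal control**: Vastola et al. (2025) derive learning rules from a single planner that minimizes the discounted loss plus a quadratic movement cost. Andersson et al. (2023) apply linear-quadratic control to kernel dynamics. A patient planner obtains a square root, since minimizing $\int(\dot\theta^2+\lambda\theta^2)\,dt$ gives $\dot\theta=-\sqrt\lambda\,\theta$. The $L$-th root arises here because attention passes through a chain of separate optimizers.

**Wide networks and preconditioning**: We use the neural tangent regime (Jacot et al., 2018; Lee et al., 2019) and Hessian estimates in the manner of Liu et al. (2020). Zhang et al. (2019) and Geifman et al. (2023) accelerate training in this regime by preconditioning the error with a matrix chosen by the designer. Here the matrices are determined by the neurons' incentives.

**Rational expectations and matrix polynomials**: Relating the multiplicity of equilibria to stable characteristic roots is classical (Blanchard and Kahn, 1980). The existence part of Theorem 1 belongs to the factorization theory of Virozub and Matsaev (1974); see also Markus (1988). We need an explicit bound that is uniform over the kernels, and prove it using the integral formula behind Löwner's theorem on fractional powers.

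## 3. Method

Section 3.1 defines the game and Section 3.2 defines ForeMAN. Section 3.3 compares it with gradient descent, and Section 3.4 shows that it is an equilibrium. All proofs are in Appendix A.

### 3.1 Setting

**Notation**: The data are unit vectors $x_1,\dots,x_m$ with labels $y\in\mathbb R^m$. The network has $L\ge2$ weight layers, hidden width $n$, and one output. On input $x$, put $a^{[0]}=\sqrt n\,x$ and

$$z^{[l]}=W^{[l]}a^{[l-1]}/\sqrt n,\qquad a^{[l]}=\sigma(z^{[l]}),\qquad f=z^{[L]}.$$

The vector $\theta$ collects all weights. We write $f(\theta)\in\mathbb R^m$ for the outputs on the data and $r(\theta)=y-f(\theta)$ for the error. The loss is $\frac12\|r\|^2$. The Jacobian of $f$ is $J$, and $J^{[l]}$ is its block for layer $l$. Norms are Euclidean or operator norms unless marked.

Given a step size $\eta>0$ and initial weights $\theta_0$, define the kernels

$$K^{[l]}=\eta\,J^{[l]}(\theta_0)J^{[l]}(\theta_0)^\top,\qquad K=\sum_{l=1}^LK^{[l]}.$$

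**Setup**: At each iteration $\tau=0,1,\dots$, all neurons move simultaneously. Neuron $i$ adds a response $b_i(\tau)$, of norm at most $\alpha$, to its incoming weights. The output neuron takes a gradient step of size $\eta$ on the loss. A hidden neuron $i$ in layer $l$ receives attention $U_i=\frac12\|W^{[l+1]}_{:i}\|^2$ and maximizes

$$\Pi_i=\sum_{\tau\ge0}\gamma^\tau\Big(U_i(\tau+1)-U_i(\tau)-\tfrac12\|b_i(\tau)\|^2\Big).\tag{1}$$

Here $\gamma\in(0,1)$ is its patience. Up to a constant, (1) is its discounted average attention $(1-\gamma)\sum_\tau\gamma^\tau U_i(\tau+1)$ minus its discounted effort. Only the neuron's own connections appear.

In Soltani Moakhar et al. (2023), the length of a response is set by the limit $\alpha$. Here it is set by the cost, which makes the response proportional to the incentive. This corresponds to their case of constant normalization factors, the case in which they recover gradient descent. We take $\alpha=\log^2n$. This limit keeps payoffs finite and does not bind in equilibrium.

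**Assumptions**: The activation is $C^3$, with $\sigma',\sigma'',\sigma'''$ bounded. The entries of $\theta_0$ are independent standard Gaussians. The width tends to infinity with the data, $L$, $\gamma$ and $\eta$ fixed. The notation $O(\cdot)$ hides constants independent of $n$ and $\tau$, and $\tilde O(\cdot)$ also hides powers of $\log n$.

### 3.2 ForeMAN Algorithm

A *linear profile* is given by real $m\times m$ matrices $F_1,\dots,F_{L-1}$, with $F_L=I$. At weights $\theta$, layer $l$ responds with

$$b^{[l]}=\eta\,J^{[l]}(\theta)^\top F_l\,r(\theta),\tag{2}$$

each neuron's part being clipped to norm $\alpha$. Backpropagation is the profile $F_l=I$. In a wide network the error follows $r(\tau+1)\approx Ar(\tau)$, where

$$A=I-\sum_{l=1}^LK^{[l]}F_l .$$

We call the profile, or $A$, *stable* if the spectral radius of $A$ is below one. In that case put

$$\Gamma=\sum_{k\ge1}\gamma^kA^k=\gamma A(I-\gamma A)^{-1}.\tag{3}$$

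Thus $\Gamma r$ is the discounted sum of future errors.

The following informal argument identifies the equilibrium, and Theorem 3 makes it rigorous. Suppose layer $l+1$ follows (2). A change in the weights of a neuron in layer $l$ then earns attention at every later iteration, at a rate determined by $F_{l+1}r$. Summing over the future, the neuron's best response has the form (2) again, with $F_l=F_{l+1}\Gamma$. Starting from the output, we get $F_l=\Gamma^{L-l}$. The forecasts are correct when

$$A=I-\sum_{l=1}^LK^{[l]}\big(\gamma A(I-\gamma A)^{-1}\big)^{L-l}.\tag{4}$$

The kernels need not commute, so (4) does not split into scalar equations. It nevertheless has a well-behaved solution.

**Theorem 1.** *Let $K^{[1]},\dots,K^{[L]}$ be positive semidefinite, with $\|K\|\le\frac14$ and $K^{[1]}\succeq\lambda I$ for some $\lambda>0$. Then (4) has exactly one stable real solution $A$ whose eigenvalues are all real. They lie in $(0,1)$, and $A$ has a basis of eigenvectors with condition number at most $\sqrt{2Lm}$. In particular, if $\zeta$ is its spectral radius, then*

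$$\|A^\tau\|\le\sqrt{2Lm}\,\zeta^\tau .$$

ForeMAN is the profile $F_l=\Gamma^{L-l}$ built from this solution.

> **Algorithm 1: One iteration of ForeMAN** ($\Gamma$ is computed once, at initialization)
>
> 1. Run the forward pass and set $\rho^{[L]}\leftarrow y-f$.
> 2. Run the backward pass to obtain $\partial f/\partial z^{[l]}$ on every sample.
> 3. For $l=L-1,\dots,1$, set $\rho^{[l]}\leftarrow\Gamma\rho^{[l+1]}$.
> 4. For every $l$, set $W^{[l]}\leftarrow W^{[l]}+\eta\sum_s\rho^{[l]}_s\,\nabla_{W^{[l]}}f(x_s)$.

### 3.3 Relation to Gradient Descent

For very small steps, ForeMAN is backpropagation with layerwise learning rates. At a fixed step size it can be much faster.

**Theorem 2.** *Under the hypotheses of Theorem 1, let $\Lambda=\lambda_{\min}(K)$.*

1. *If the kernels are multiplied by a factor tending to zero, then $F_l\to(\frac{\gamma}{1-\gamma})^{L-l}I$. For $\gamma=\frac12$ the limit is backpropagation.*
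2. *For every $\gamma$,*
$$1-\Lambda^{1/L}\le\zeta\le\frac1{\gamma\,(1+\lambda^{1/L})}.$$
3. *If $\gamma\le\frac12$, then $\zeta\ge1-\Lambda$.*
4. *If $\gamma\ge\frac23$, then $\big\|A-\frac1{2\gamma}I\big\|\le\sqrt{2m/L}\,\log(1/\lambda)$.*

Gradient descent has contraction factor $1-\Lambda$, so by part 3 ForeMAN is no faster when $\gamma\le\frac12$. For $\gamma$ near one, part 2 gives a gap of order at least $\lambda^{1/L}$. In part 4, all components of the error shrink by nearly the same factor once the bound is small. This is how a damped Gauss–Newton step acts on the error.

### 3.4 Nash Equilibrium

Fix a profile and start play at $\theta$. Let $G_i(\theta)$ be the largest amount by which hidden neuron $i$ can raise (1) while all other neurons follow the profile. The neuron may deviate at every iteration, and the others react through (2). The *exploitability* of the profile is the sum over all hidden neurons,

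$$\mathcal E(\theta)=\sum_iG_i(\theta).$$

Call $\theta$ *admissible* if $\|\theta-\theta_0\|\le\log n$. A profile is an *asymptotic equilibrium* if $\mathcal E(\theta)/(1+\|r(\theta)\|^2)\to0$ in probability, uniformly over admissible $\theta$. For a sequence $d$, write $\|d\|_\gamma^2=\sum_\tau\gamma^\tau\|d(\tau)\|^2$.

**Theorem 3.** *Fix constants $B,B'\ge1$ and $\bar\zeta\in(0,1)$. With probability tending to one, the following hold for every linear profile with $\|A^\tau\|\le B\bar\zeta^\tau$ and $\|F_l\|\le B'$, and every admissible starting point $\theta$.*

1. *For all $\tau$, $\|r(\tau+1)-Ar(\tau)\|\le\tilde O(n^{-1/2})\|r(\tau)\|$ and*
$$\|r(\tau)\|\le B\big(\bar\zeta+\tilde O(n^{-1/2})\big)^\tau\|r(0)\|.$$
*Play started at $\theta_0$ stays admissible forever.*

2. *With $\Delta_l=F_{l+1}\Gamma-F_l$,*
$$\sqrt{2\mathcal E(\theta)}=\Big(\eta\sum_{l<L}\sum_{\tau\ge0}\gamma^\tau\big\|(K^{[l]})^{1/2}\Delta_lA^\tau r(\theta)\big\|^2\Big)^{1/2}+\tilde O(n^{-1/2}).$$

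3. *If $F_l=\Gamma^{L-l}$ for all $l$, then $\mathcal E(\theta)=\tilde O(1/n)$. Moreover, any best responses $b_i^*$ and the prescribed responses $b_i$ satisfy $\sum_i\|b_i^*-b_i\|_\gamma^2=\tilde O(1/n)$.*

4. *If every $K^{[l]}\succeq\lambda I$ for a fixed $\lambda>0$, then some admissible $\theta'$ has $\|r(\theta')\|\le2$ and*
$$\sqrt{2\mathcal E(\theta')}\ge\sqrt{\eta\lambda}\,\max_l\|\Delta_l\|-\tilde O(n^{-1/2}).$$

By parts 3 and 4, when the kernels are positive definite, the stable linear equilibria are asymptotically those described by (4).

Summing over neurons makes the criterion meaningful. Each neuron has little at stake, but the total effort under ForeMAN is of order $\|r\|^2$, independently of $n$. The bound $\tilde O(1/n)$ is negligible in comparison until the error reaches $\tilde O(n^{-1/2})$. Backpropagation itself fails the criterion, unless the limiting kernel equals $(1-\frac1{2\gamma})I$.

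It remains to ask whether (4) has other stable solutions.

**Theorem 4.** *Under the hypotheses of Theorem 1, if $L\le3$, then ForeMAN gives the only stable real solution of (4). For every $L\ge4$ this fails for $m=2$ and $K^{[l]}=kI$, when $k>0$ is small enough and $\gamma$ is then close enough to one.*

These are the limiting kernels of a linear network on two orthonormal inputs. By Theorem 3, the additional solutions are asymptotic equilibria of that network. They are self-fulfilling oscillations: the neurons expect the error to rotate, and their responses rotate it. For $L\ge4$, our rate is therefore a statement about the non-oscillating equilibrium.

## 4. Depth Analysis

We now state the result in terms of the data alone. Let $\Sigma$ be the Gram matrix of the inputs, and let $\kappa$ be its condition number.

**Theorem 5.** *Let $\sigma$ be $\tanh$ or the identity, let the inputs be linearly independent unit vectors, and take $\eta=1/(5L\|\Sigma\|)$. Fix $L\ge2$ and $\gamma\in(0,1)$. With probability tending to one as $n\to\infty$, ForeMAN is well defined. Started at $\theta_0$, it has exploitability $\tilde O(1/n)$ at every iteration, and the following hold.*

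1. *If $1-\gamma\le\kappa^{-1/L}/32$, then for all $\tau$,*
$$\|r(\tau)\|\le\sqrt{2Lm}\,\Big(1-\frac{\kappa^{-1/L}}{18}\Big)^\tau\|r(0)\|.$$

2. *If $\gamma\ge\frac23$, then for all $\tau$,*
$$\Big\|r(\tau+1)-\frac{r(\tau)}{2\gamma}\Big\|\le\sqrt{\frac{2m}L}\,\log(16L^2\kappa)\,\|r(\tau)\|.$$

3. *If $\sigma$ is the identity, then $1-\zeta\le\kappa^{-1/L}$ for every $\gamma$, and $1-\zeta\le1/\kappa$ for $\gamma\le\frac12$.*

By part 1, depth $L\ge\log_2\kappa$ and patience $\gamma=63/64$ give the contraction factor $35/36$, however ill-conditioned the inputs are. By part 2, very deep and very patient networks approximately halve the error at each iteration. Part 3 shows that the exponent $1/L$ cannot be improved for ForeMAN.

For comparison, take a linear network of infinite width. Gradient descent with any constant layerwise learning rates has $A=I-c\Sigma$ for a scalar $c$. Its contraction factor is at least $(\kappa-1)/(\kappa+1)$ at every depth.

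## 5. Conclusion

In the setting studied here, backpropagation describes attention-seeking neurons only in a limit. With enough patience, the same local objective has an equilibrium in which each added layer improves the exponent of the condition number, and the deep limit acts on the error like a damped Gauss–Newton method.

The width is sent to infinity before the depth, and we give no explicit width requirement. We do not classify exact equilibria at finite width or strategies outside the linear class. ReLU activations, feature learning, and patient neurons under a binding update limit are not covered. Whether neurons can learn the required forecasts from local observations remains open.

## Appendix A. Proofs

### A.1 ForeMAN and Its Relation to Gradient Descent

Put $K_j=K^{[L-j]}$ for $0\le j\le L-1$, and define

$$u(\mu)=\frac{\gamma\mu}{1-\gamma\mu},\qquad Q(\mu)=(1-\mu)I-\sum_{j=0}^{L-1}u(\mu)^jK_j .$$

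If $A$ is a stable solution of (4) and $Av=\mu v$, then $Q(\mu)v=0$. For any unit vector $v\in\mathbb C^m$ with $Q(\mu)v=0$, the numbers $k_j=v^*K_jv\ge0$ satisfy

$$1-\mu=\sum_jk_j\,u(\mu)^j,\qquad\sum_jk_j\le\tfrac14,\qquad k_{L-1}\ge\lambda.\tag{5}$$

Since $\mu=u/(\gamma(1+u))$, we have $(1+u)(1-\mu)=1-(\gamma^{-1}-1)u$. Hence

$$(1+u)\,Q(\mu)=I-\sum_{j=0}^Lu^jC_j,\tag{6}$$

where $C_0=K_0$, $C_1=K_0+K_1+(\gamma^{-1}-1)I$, $C_j=K_{j-1}+K_j$ for $1<j<L$, and $C_L=K_{L-1}$. Every $C_j$ is positive semidefinite.

On $[0,1]$, the matrix $Q$ is symmetric and $Q'\preceq-I$. Also $Q(0)\succ0$ and $Q(1)\prec0$. Each ordered eigenvalue of $Q(\mu)$ therefore vanishes exactly once in $(0,1)$. Call these zeros $\mu_1,\dots,\mu_m$, with multiplicity, and put $u_k=u(\mu_k)$. Choosing an orthonormal basis of the null space at each distinct zero gives unit vectors $v_k$ with $Q(\mu_k)v_k=0$. Let $S$ have these vectors as columns.

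**Lemma A.1.** $S^\top S\succeq I/(2L)$.

*Proof.* For $\beta\in[0,1]$ and $w,w'>0$, define

$$H_\beta(w,w')=\frac{w^\beta w'-w\,w'^\beta}{w'-w},\qquad H_\beta(w,w)=(1-\beta)w^\beta .$$

This kernel is positive semidefinite. Indeed, $H_0=1$ and $H_1=0$. For $0<\beta<1$, the formula $w^{\beta-1}=\frac{\sin\pi\beta}\pi\int_0^\infty\frac{t^{\beta-1}}{w+t}\,dt$ gives

$$H_\beta(w,w')=\frac{\sin\pi\beta}\pi\int_0^\infty\frac w{w+t}\cdot\frac{w'}{w'+t}\,t^{\beta-1}\,dt .$$

Put $w_k=u_k^L$ and define a matrix $N$ by

$$N_{kp}=v_k^\top v_p-\sum_{j=0}^LH_{j/L}(w_k,w_p)\,v_k^\top C_jv_p .$$

The Schur product theorem gives $S^\top S\succeq N$. By (6) and symmetry,

$$v_k^\top v_p=\sum_jw_k^{j/L}\,v_k^\top C_jv_p\qquad\text{and}\qquad v_k^\top v_p=\sum_jw_p^{j/L}\,v_k^\top C_jv_p .$$

If $w_k\ne w_p$, multiply the first identity by $w_p$ and the second by $w_k$, subtract, and divide by $w_p-w_k$. The result is $N_{kp}=0$.

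So $N$ is block diagonal, with one block for each distinct zero $\mu$. That block represents the quadratic form of $\sum_j\frac jLu^jC_j$ on $\ker Q(\mu)$ in an orthonormal basis. For $v$ in this space, (6) gives

$$\sum_j\frac jL\,u^jv^\top C_jv\ge\frac1L\sum_{j\ge1}u^jv^\top C_jv=\frac1L\,v^\top(I-K_0)v\ge\frac{\|v\|^2}{2L}.\qquad\blacksquare$$

**Proof of Theorem 1.** The columns of $S$ are unit vectors, so $\|S\|\le\sqrt m$. By Lemma A.1, $\|S\|\|S^{-1}\|\le\sqrt{2Lm}$. Define $A=S\,\mathrm{diag}(\mu_k)\,S^{-1}$. The two sides of (4) agree on every $v_k$, so $A$ is a solution with the stated properties.

Let $A'$ be a stable real solution with real eigenvalues. An eigenvalue $\mu\in(-1,0]$ would have $|u(\mu)|<1$ and $1-\mu\ge1$, contradicting (5). So its eigenvalues lie in $(0,1)$.

Suppose $A'v=\mu v$ and $A'v'=\mu v'+v$, with $v\neq0$ real. Applying (4) to $v'$ gives $Q(\mu)v'+Q'(\mu)v=0$. Multiplying by $v^\top$ gives $v^\top Q'(\mu)v=0$, which is impossible. Hence $A'$ is diagonalizable.

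Its eigenspaces lie in the spaces $\ker Q(\mu)$, $0<\mu<1$, whose dimensions sum to $m$. They must equal these spaces, so $A'=A$. ∎

**Proof of Theorem 2.**

*Part 1.* By (5), $1-\mu_k\le\|K\|\max(1,u(1))^{L-1}\to0$. The eigenbasis has bounded condition number, so $A\to I$ and $\Gamma\to\frac\gamma{1-\gamma}I$.

*Parts 2 and 3.* By (6), $1\ge u_k^L\,v_k^\top C_Lv_k\ge\lambda u_k^L$. Therefore

$$u_k\le\lambda^{-1/L},\qquad\mu_k=\frac1{\gamma(1+1/u_k)}\le\frac1{\gamma(1+\lambda^{1/L})}.\tag{7}$$

Since $\zeta$ is the last zero, $Q(\zeta)\preceq0$. Testing this on a unit eigenvector of $K$ with eigenvalue $\Lambda$ gives

$$1-\zeta\le\Lambda\max(1,u(\zeta))^{L-1}.$$

The maximum is always at most $1/(1-\zeta)$, so $(1-\zeta)^L\le\Lambda$. If $\gamma\le\frac12$, the maximum equals one.

*Part 4.* If $u_k<1$, then $\mu_k<\frac1{2\gamma}\le\frac34$, while (5) gives $1-\mu_k\le\frac14$. So $u_k\ge1$, and by (7),

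$$0\le\mu_k-\frac1{2\gamma}\le\frac{1-\lambda^{1/L}}{2\gamma(1+\lambda^{1/L})}\le\frac{\log(1/\lambda)}L .$$

Multiplying by the condition number $\sqrt{2Lm}$ proves the claim. ∎

ForeMAN meets the hypotheses of Theorem 3 with constants depending only on $L,m,\gamma,\lambda$. We may take $B=\sqrt{2Lm}$ and, by (7), $B'=\sqrt{2Lm}/\lambda$. By (5), either $\zeta\le\frac12$ or $1-\zeta\ge\lambda(\gamma/2)^{L-1}$, which supplies $\bar\zeta$.

### A.2 Nash Equilibrium

Let $\mathcal B$ be the ball of radius $\log^5n$ around $\theta_0$. For one sample, put $p^{[l]}=\partial f/\partial a^{[l]}$. A dot denotes the derivative along an arbitrary unit direction in weight space.

**Lemma A.2.** *With probability tending to one, $f(\theta_0)=O(\sqrt{\log n})$, and the following hold for every sample, every hidden layer $l$ and every $\theta\in\mathcal B$.*

- *(a) $\|a^{[l]}\|=O(\sqrt n)$, $\|a^{[l]}\|_\infty=\tilde O(1)$, and $\|\dot z^{[l]}\|+\|\dot a^{[l]}\|=O(1)$.*
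- *(b) $\|p^{[l]}\|=O(1)$ and $\|p^{[l]}\|_\infty+\|\dot p^{[l]}\|=\tilde O(n^{-1/2})$.*
- *(c) $\|\nabla f\|=O(1)$ and $\|\nabla^2f\|=\tilde O(n^{-1/2})$.*
- *(d) $\partial^2f/\partial(a_i^{[l]})^2=\tilde O(1/n)$ for every $i$.*

*Proof.* With probability tending to one, all $\|W^{[l]}\|=O(\sqrt n)$ at $\theta_0$, and hence on $\mathcal B$. Below we meet polynomially many variables at $\theta_0$, each a centered Gaussian conditionally on the earlier layers. By a union bound, all are at most $O(\sqrt{\log n})$ times their conditional standard deviations. A bound at $\theta_0$ extends to $\mathcal B$ at the cost of $\log^5n$ times a bound on the dotted quantity.

(a) The Euclidean bounds follow by induction from the forward pass and from

$$\dot z^{[l]}=\big(\dot W^{[l]}a^{[l-1]}+W^{[l]}\dot a^{[l-1]}\big)/\sqrt n .$$

At $\theta_0$, each entry of $z^{[l]}$, including $f$, is conditionally Gaussian with variance $O(1)$. This gives the remaining bounds.

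(b) Put $g^{[L]}=1$ and $g^{[l]}=\sigma'(z^{[l]})\odot p^{[l]}$ for $l<L$. Then $p^{[l]}=W^{[l+1]\top}g^{[l+1]}/\sqrt n$, so $\|p^{[l]}\|=O(1)$.

At $\theta_0$ we have $p_i^{[l]}=W^{[L]}(\partial a^{[L-1]}/\partial a_i^{[l]})/\sqrt n$. The vector in parentheses has norm $O(1)$ and is independent of $W^{[L]}$, so $p_i^{[l]}=\tilde O(n^{-1/2})$. On $\mathcal B$,

$$\|\dot p^{[l]}\|=O\big(n^{-1/2}+\|\dot g^{[l+1]}\|\big),\qquad\|\dot g^{[l]}\|=O\big(\|p^{[l]}\|_\infty+\|\dot p^{[l]}\|\big).$$

Starting from $\dot g^{[L]}=0$, downward induction bounds $\|\dot p^{[l]}\|$, then $\|p^{[l]}\|_\infty$, then $\|\dot g^{[l]}\|$ by $\tilde O(n^{-1/2})$.

(c) This follows from $\nabla_{W^{[l]}}f=g^{[l]}a^{[l-1]\top}/\sqrt n$ and the preceding bounds.

(d) For $l=L-1$ the derivative is zero. Otherwise, for $l<k<L$, put $t^{[k]}=\partial z^{[k]}/\partial a_i^{[l]}$. Then

$$t^{[l+1]}=W^{[l+1]}_{:i}/\sqrt n,\qquad t^{[k+1]}=W^{[k+1]}\big(\sigma'(z^{[k]})\odot t^{[k]}\big)/\sqrt n .$$

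So $\|t^{[k]}\|=O(1)$, and at $\theta_0$ the entries of $t^{[k]}$ are conditionally Gaussian with variance $O(1/n)$. Also $\|\dot t^{[l+1]}\|\le n^{-1/2}$ and

$$\|\dot t^{[k+1]}\|=O\big(n^{-1/2}+\|t^{[k]}\|_\infty+\|\dot t^{[k]}\|\big).$$

By upward induction, $\|t^{[k]}\|_\infty$, $\|\dot t^{[k]}\|$ and $\|t^{[k]}\odot t^{[k]}\|$ are all $\tilde O(n^{-1/2})$ on $\mathcal B$. The chain rule gives

$$\frac{\partial^2f}{\partial(a_i^{[l]})^2}=\sum_{l<k<L}\big\langle p^{[k]},\ \sigma''(z^{[k]})\odot t^{[k]}\odot t^{[k]}\big\rangle .$$

At $\theta_0$, this is $W^{[L]}/\sqrt n$ applied to an independent vector of norm $\tilde O(n^{-1/2})$, so it is $\tilde O(1/n)$. The dotted derivative of each term is, with the index $k$ omitted,

$$O\big(\|\dot p\|\,\|t\odot t\|+\|p\|_\infty\|\dot z\|\,\|t\odot t\|+\|p\|_\infty\|t\|\,\|\dot t\|\big)=\tilde O(1/n).$$

The bound therefore extends to $\mathcal B$. ∎

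From now on we work on the event of Lemma A.2. On $\mathcal B$ we have $r=\tilde O(1)$. Let $i$ be a neuron in hidden layer $l$, with incoming weights $w_i$, and put $J_i=\partial f/\partial w_i$. By (a) and (b), $\|J_i\|=\tilde O(n^{-1/2})$. In particular, hidden responses are never clipped on $\mathcal B$.

Let $R_i(\theta)$ be the attention that neuron $i$ gains in one iteration when layer $l+1$ plays (2) without clipping. Put

$$h_i(\theta)=\eta\,J_i(\theta)^\top F_{l+1}r(\theta).$$

The next lemma takes the place of an independence assumption.

**Lemma A.3.** *On $\mathcal B$, both $R_i$ and $h_i$ are $\tilde O(n^{-1/2})$-Lipschitz, and $\nabla_{w_i}R_i=h_i+\tilde O(1/n)$.*

*Proof.* Let $O_i=\partial f/\partial W^{[l+1]}_{:i}$. Its row for a sample is $a_i^{[l]}g^{[l+1]\top}/\sqrt n$. The outgoing weights change by $o_i=\eta\,O_i^\top F_{l+1}r$, so

$$R_i=\eta\,\varphi_i^\top F_{l+1}r+\tfrac12\|o_i\|^2,\qquad\varphi_i=O_iW^{[l+1]}_{:i}.$$

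The entry of $\varphi_i$ for a sample is $a_i^{[l]}p_i^{[l]}$.

By Lemma A.2(a)–(c), each of $J_i$, $O_i$ and $\varphi_i$ has size and Lipschitz constant $\tilde O(n^{-1/2})$. The error $r$ has size $\tilde O(1)$ and Lipschitz constant $O(1)$. This proves the Lipschitz claims. It also shows that $\frac12\|o_i\|^2$ has gradient $\tilde O(1/n)$.

On each sample, Lemma A.2(d) gives

$$\nabla_{w_i}(a_ip_i)=\Big(p_i+a_i\frac{\partial^2f}{\partial a_i^2}\Big)\nabla_{w_i}a_i=\nabla_{w_i}f+\tilde O(1/n).$$

This contributes $h_i+\tilde O(1/n)$ to $\nabla_{w_i}R_i$. Differentiating $r$ contributes $-\eta J_i^\top F_{l+1}^\top\varphi_i=\tilde O(1/n)$. ∎

**Proof of Theorem 3.** Write the unclipped update (2) of the whole network as $V(\theta)r(\theta)$. Put $V_0=V(\theta_0)$ and $J_0=J(\theta_0)$, so that $J_0V_0=I-A$. On $\mathcal B$, both $V$ and $J$ have norm $O(1)$ and Lipschitz constant $\tilde O(n^{-1/2})$.

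*Step 1: play without deviations.* At an admissible start, $\|r(0)\|=O(\log n)$. While play remains in $\mathcal B$ and is unclipped, the mean value formula gives

$$r(\tau+1)=(A+E_\tau)\,r(\tau),\qquad\|E_\tau\|=\tilde O(n^{-1/2}).$$

The norm $\|v\|_*=\sup_k\bar\zeta^{-k}\|A^kv\|$ satisfies $\|v\|\le\|v\|_*\le B\|v\|$ and $\|Av\|_*\le\bar\zeta\|v\|_*$. This gives the geometric bound in part 1.

The total distance travelled is then $O(\|r(0)\|)=O(\log n)$. By induction, play never leaves $\mathcal B$ and is never clipped. From $\theta_0$ the distance is $O(\sqrt{\log n})$, so play stays admissible. This proves part 1. Summing the errors $A^{\tau-1-k}E_kr(k)$ also gives, uniformly in $\tau$,

$$r(\tau)=A^\tau r(0)+\tilde O(n^{-1/2}).\tag{8}$$

*Step 2: the reaction to a deviation.* Let $\theta(\tau)$ and $b_i(\tau)$ refer to the play in Step 1. The other neurons act deterministically, so it suffices to consider deviations of neuron $i$ given by a sequence $b_i(\tau)+d(\tau)$. Here $\|d(\tau)\|\le2\alpha$. Put

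$$\delta(\tau)=\sum_{k<\tau}d(k),\qquad D(\tau)=\sum_{k<\tau}\|d(k)\|,\qquad T=\lceil\log^2n\rceil .$$

The new weights are $\theta(\tau)+\delta(\tau)+\xi(\tau)$, where $\xi$ is the change in all weights other than $w_i$. We claim that

$$\|\xi(\tau)\|\le\tilde O(n^{-1/2})\,D(\tau)\qquad(\tau\le T).\tag{9}$$

As long as $\tau\le T$ and $\|\xi(\tau)\|\le1$, the new weights lie in $\mathcal B$, because $D(\tau)=O(\log^4n)$. Since $\|J_i\|=\tilde O(n^{-1/2})$, the error changes by $-J_0\xi+\tilde O(n^{-1/2})(\|\xi\|+D)$. This is $O(1)$, so no other neuron is clipped. The block of $V_0$ belonging to neuron $i$ is also $\tilde O(n^{-1/2})$. Hence

$$\xi(\tau+1)=(I-V_0J_0)\,\xi(\tau)+\tilde O(n^{-1/2})\big(\|\xi(\tau)\|+D(\tau)\big).$$

The powers $(I-V_0J_0)^k=I-V_0\big(\sum_{j<k}A^j\big)J_0$ are uniformly bounded. Therefore

$$\max_{k\le\tau+1}\|\xi(k)\|\le\tilde O(n^{-1/2})\,T\,\Big(\max_{k\le\tau}\|\xi(k)\|+D(\tau)\Big).$$

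The factor in front is $\tilde O(n^{-1/2})$, so the maximum on the right can be absorbed into the left. This gives (9) at time $\tau+1$. In particular $\|\xi(\tau+1)\|\le1$, and the induction continues.

*Step 3: the payoff of a deviation.* By Lemma A.3 and (9), the attention gained at an iteration $\tau<T$ changes by

$$\langle h_i(\theta(\tau)),\delta(\tau)\rangle+\tilde O(1/n)\,D(\tau)+\tilde O(n^{-1/2})\,D(\tau)^2 .$$

Because of the update limit, the payoff at iteration $\tau$ and the linear term above are always at most $(1+\tau)\,n^{O(1)}$ in absolute value. Their discounted sums over $\tau\ge T$ are therefore $o(n^{-2})$.

Define

$$\hat b_i(\tau)=\sum_{k\ge1}\gamma^kh_i(\theta(\tau+k)),\qquad e_i=\hat b_i-b_i .$$

Exchanging sums gives $\sum_\tau\gamma^\tau\langle h_i(\theta(\tau)),\delta(\tau)\rangle=\langle\hat b_i,d\rangle_\gamma$. Young's convolution inequality gives $\|D\|_\gamma=O(\|d\|_\gamma)$, and then $\sum_\tau\gamma^\tau D(\tau)=O(\|d\|_\gamma)$. The cost changes by $\langle b_i,d\rangle_\gamma+\frac12\|d\|_\gamma^2$. So for some $\epsilon=\tilde O(n^{-1/2})$, every deviation changes the payoff by an amount $\Delta\Pi_i$ with

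$$\Big|\Delta\Pi_i-\langle e_i,d\rangle_\gamma+\tfrac12\|d\|_\gamma^2\Big|\le\epsilon\,n^{-1/2}\|d\|_\gamma+\epsilon\|d\|_\gamma^2+n^{-2}.\tag{10}$$

*Step 4: summing over neurons.* The deviation $d=e_i$ is feasible, since $\hat b_i(\tau)=\tilde O(n^{-1/2})$. Using it for a lower bound, and maximizing over $\|d\|_\gamma$ for an upper bound, we obtain

$$(\tfrac12-\epsilon)\|e_i\|_\gamma^2-\epsilon\,n^{-1/2}\|e_i\|_\gamma-n^{-2}\le G_i\le\frac{(\|e_i\|_\gamma+\epsilon\,n^{-1/2})^2}{2-4\epsilon}+n^{-2}.$$

Let $e^2=\sum_i\|e_i\|_\gamma^2$, so that $e=\tilde O(1)$. There are $(L-1)n$ hidden neurons, so $\sum_i\|e_i\|_\gamma=O(\sqrt n\,e)$. Summing gives $|2\mathcal E-e^2|\le\tilde O(n^{-1/2})\,e+\tilde O(1/n)$, and hence

$$\sqrt{2\mathcal E}=e+\tilde O(n^{-1/2}).$$

Stack the vectors $e_i(\tau)$ over layer $l$. By (3), (8) and the Lipschitz bound on $J$, the result is

$$\eta\,J^{[l]}(\theta_0)^\top\Delta_lA^\tau r(0)+\tilde O(n^{-1/2}),$$

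uniformly in $\tau$. Since $\|\eta J^{[l]}(\theta_0)^\top v\|^2=\eta\,v^\top K^{[l]}v$, part 2 follows.

If all $\Delta_l$ vanish, then $e=\tilde O(n^{-1/2})$ and $\mathcal E=\tilde O(1/n)$. Best responses exist, because the payoff is continuous on a compact product of balls. A best response has $\Delta\Pi_i\ge0$, so (10) gives

$$\|b_i^*-b_i\|_\gamma=O\big(\|e_i\|_\gamma+\epsilon\,n^{-1/2}+1/n\big).$$

Squaring and summing proves part 3.

For part 4, choose $l$ and a unit vector $v$ that maximize $\|\Delta_lv\|$. Put $\theta'=\theta_0+\eta J_0^\top K^{-1}(r(\theta_0)-v)$. Then $\|\theta'-\theta_0\|=O(\sqrt{\log n})$ and $r(\theta')=v+\tilde O(n^{-1/2})$. Apply part 2 at $\theta'$, keeping only the term for this $l$ and $\tau=0$. ∎

**Proof of Theorem 4.** *Uniqueness.* By Theorem 1, it suffices to exclude a nonreal eigenvalue $\mu$ with $|\mu|<1$. Let $v$ be a unit eigenvector, and put

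$$s=\frac1{u(\mu)}=\frac1{\gamma\mu}-1,\qquad c_j=\frac{v^*C_jv}{1-k_0}\ge0 .$$

Then $s$ is nonreal and $|1+s|>1$. By (6),

$$s^L=c_1s^{L-1}+\dots+c_L .$$

For $L=2$, this equation has only real roots.

For $L=3$, we have $c_2\ge c_3>0$, because $C_2\succeq C_3\succ0$. The roots are $s$, $\bar s$ and some $s_0>0$. Vieta's formulas and the equation for $s_0$ give

$$|s|^2=\frac{c_3}{s_0},\qquad2\,\mathrm{Re}\,s=c_1-s_0=-\frac{c_2}{s_0}-\frac{c_3}{s_0^2}.$$

Thus $|1+s|^2=1+(c_3-c_2)/s_0-c_3/s_0^2<1$, a contradiction.

*Non-uniqueness.* Let $K^{[l]}=kI$ with $k\le1/(4L)$. It suffices to find a nonreal $\mu$ with $|\mu|<1$ that solves the scalar equation $Q(\mu)=0$. The real $2\times2$ matrix of multiplication by $\mu$ then solves (4). The roots of (6) depend continuously on $\gamma$, so it is enough to find such a root at $\gamma=1$. There the equation is

$$k(1+u)(1+u+\dots+u^{L-1})=1,$$

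and $|\mu|<1$ is equivalent to $\mathrm{Re}\,u>-\frac12$. As $k\to0$, the roots multiplied by $k^{1/L}$ converge to the $L$-th roots of unity.

For $L\ge5$, the root corresponding to $e^{2\pi\mathrm i/L}$ is nonreal and has positive real part for small $k$.

For $L=4$, put $t=u+\frac12$. The equation becomes

$$P(t)=t^4+\tfrac12t^2+t+\tfrac5{16}-\tfrac1k=0 .$$

For small $k$ it has two real roots $t_-<0<t_+$ and one nonreal pair. Since $P(-t_+)=-2t_+<0$, we have $t_-<-t_+$. The four roots sum to zero, so the nonreal pair has $\mathrm{Re}\,t>0$, as required. ∎

### A.3 Depth Analysis

We use the layerwise limit of the tangent kernel (Jacot et al., 2018; Yang, 2020, for widths that grow together). Put $\Sigma^{[1]}=\Sigma$. For $Z\sim\mathcal N(0,\Sigma^{[l]})$, define

$$\Sigma^{[l+1]}=\mathbb E\,\sigma(Z)\sigma(Z)^\top,\qquad\Omega^{[l]}=\mathbb E\,\sigma'(Z)\sigma'(Z)^\top .$$

Then, in probability as $n\to\infty$,

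$$K^{[l]}\to K^{[l]}_\infty=\eta\,\Sigma^{[l]}\odot\Omega^{[l]}\odot\dots\odot\Omega^{[L-1]},$$

with no $\Omega$ factor when $l=L$. We also use Schur's inequalities: for positive semidefinite $M$ and $N$, the eigenvalues of $M\odot N$ lie between $\lambda_{\min}(M)\min_sN_{ss}$ and $\|M\|\max_sN_{ss}$.

**Lemma A.4.** *Under the hypotheses of Theorem 5, with probability tending to one, $\|K\|\le\frac14$ and $K^{[1]}\succeq I/(15L^2\kappa)$.*

*Proof.* The diagonal entries of $\Sigma^{[l]}$ share a value $q_l\in(0,1]$, with $q_1=1$. Since $\sigma$ is odd, its Hermite expansion has no constant term. So $\Sigma^{[l+1]}/q_{l+1}$ is a convex combination of entrywise powers, of order at least one, of $\Sigma^{[l]}/q_l$. Schur's upper bound gives $\|\Sigma^{[l]}/q_l\|\le\|\Sigma\|$ by induction. As $|\sigma'|\le1$, it also gives

$$\Big\|\sum_lK_\infty^{[l]}\Big\|\le\eta L\|\Sigma\|=\tfrac15 .$$

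The Gaussian Poincaré inequality gives $q_{l+1}\le q_l\,\Omega^{[l]}_{ss}$. Hence $\prod_{l<L}\Omega^{[l]}_{ss}\ge q_L$, and Schur's lower bound gives $\lambda_{\min}(K^{[1]}_\infty)\ge q_L/(5L\kappa)$.

For the identity, $q_L=1$. For $\tanh$, use $\tanh^2z\ge z^2/(1+z^2)$. With $Z\sim\mathcal N(0,q_l)$, the Cauchy–Schwarz inequality gives

$$q_{l+1}\ge\frac{(\mathbb EZ^2)^2}{\mathbb E(Z^2+Z^4)}=\frac{q_l}{1+3q_l}.$$

So $q_L\ge1/(3L-2)$. Both claimed inequalities hold strictly in the limit, which proves the lemma. ∎

**Proof of Theorem 5.** By Lemma A.4, Theorems 1 and 2 apply with $\lambda=1/(15L^2\kappa)$. By the remark at the end of Section A.1, Theorem 3 applies as well. Its parts 1 and 3 give the exploitability bound at every iteration.

*Part 1.* Put $\omega=\kappa^{-1/L}\le1$. Since $15L^2\le8^L$ for $L\ge2$, we have $\lambda^{1/L}\ge\omega/8$. Therefore

$$\gamma(1+\lambda^{1/L})\ge\Big(1-\frac\omega{32}\Big)\Big(1+\frac\omega8\Big)\ge1+\frac\omega{16}.$$

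Theorem 2(2) gives $\zeta\le1-\omega/17$. Apply Theorem 3(1) with $B=\sqrt{2Lm}$ and $\bar\zeta=1-\omega/17$. For large $n$, the resulting contraction factor is at most $1-\omega/18$.

*Part 2.* Combine Theorem 2(4) with Theorem 3(1). Replacing $15$ by $16$ inside the logarithm absorbs the term $\tilde O(n^{-1/2})$.

*Part 3.* For the identity, $K\to\eta L\Sigma$, so $\Lambda\to1/(5\kappa)$ in probability. The claims follow from Theorem 2(2) and 2(3). ∎
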